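# Elementary Proofs of the Bloedel–Zhong Characterizations of Indirect Information Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloedel and Zhong (2025) study, for a finite state space, the *indirect cost* of information obtained by sequentially minimizing a *direct cost*. This paper gives short, self-contained proofs of their four characterization theorems under the original hypotheses. The two central results concern an open convex set $W$ of full-support beliefs. (i) A cost whose domain of posteriors is $W$ is sequential learning-proof and regular exactly when it is uniformly posterior separable (UPS) with a $\mathbf C^1$ potential. (ii) A locally quadratic direct cost confined to $W$ generates the UPS cost of a strongly convex $\mathbf C^2$ potential exactly when it favors incremental learning and its kernel is the Hessian of that potential. For (i), two uses of one inequality replace an argument based on mollification, a functional equation, and path integrals. For (ii), one closed-form function replaces a three-lemma construction.

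## 1 Introduction

A decision-maker who can learn in stages need not pay the one-shot price of an experiment. Bloedel and Zhong (2025), henceforth BZ, ask which cost functions survive such optimization, and when the result belongs to the uniformly posterior separable (UPS) class common in rational inattention models. Their answer consists of their Theorems 1–4, of which Theorems 2 and 4 carry the difficulty. We prove all four at full strength, keeping their numbering and using none of their results as an input.

**Characterizing Indirect Costs.** Theorem 1 identifies indirect costs with *sequential learning-proof* (SLP) costs. Theorem 2 says that, on an open convex domain of full-support beliefs, the SLP and *Regular* costs are the UPS costs with a $\mathbf C^1$ potential.

BZ reduce Theorem 2 to an averaged triangle inequality for a divergence $D(q\mid p)$. They first assume that $D$ is smooth in the prior $p$. In that case they solve a Cauchy equation, integrate along paths, and compute second derivatives. They then remove the extra assumption by mollification (their Lemmas A.4, A.5, and C.1).

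All of this can be skipped. Applied twice, the inequality shows that $p\mapsto\mathbb E_\rho[D(q\mid p)]$ has derivative zero at the mean of $\rho$. Subtracting two such functions shows that the Jensen gaps of $D(\cdot\mid p)$ do not depend on $p$, which is the UPS property. The argument uses Regularity only to rule out a kink at $q=p$.

**Characterizing the Learning Map.** Theorem 4 determines which locally quadratic direct costs, on such a domain, generate the UPS cost of a given strongly convex $\mathbf C^2$ potential. It rests on the upper and lower bounds of Theorem 3.

The lower bound requires a UPS cost that lies below the direct cost and nearly matches its curvature at one belief. BZ build one by twice integrating a cutoff function and changing coordinates (their Lemmas A.7, C.2, and C.3). We use the hyperboloid $r\sqrt{r^2+|x|^2}$, for which each needed estimate takes one line. For the upper bound, one random walk handles all finitely supported targets. This removes an induction on the size of the support, and a partition replaces a covering by simplices.

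**Roadmap.** Section 2 sets up the model. Sections 3 and 4 state the theorems. Section 5 records an extension. All proofs are in Appendix A.

### 1.1 Related Literature

The framework and Theorems 1–4 are BZ's, and theirs are the only earlier proofs in this generality known to us. Precursors appear in Bloedel and Zhong (2021) and, under additional boundedness and continuity assumptions, in Zhong (2020). Morris and Strack (2019) and Hébert and Woodford (2023) connect diffusion sampling with UPS costs.

We keep, in condensed form, the parts of BZ's argument that were already simple. These are the proof of Theorem 1, Lemmas A.1, A.2, and A.4 below, and the derivations of Proposition 1 and Theorem 4 from Theorem 3. The plan of proving Theorem 3 through an overshooting random walk and a UPS minorant is also theirs. The dilution step in Lemma A.2 appears in Zhong (2020) and Pomatto, Strack, and Tamuz (2023). Our contribution is Lemma A.3, its use for Theorem 2, and the constructions in Lemmas A.5 and A.6.

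The closest relative of Theorem 2 is the characterization of Bregman divergences by Banerjee, Guo, and Wang (2005), from which BZ adapt their mollification. Three of our devices are familiar elsewhere. Obtaining a derivative from a two-sided bound is standard in envelope theorems (Benveniste and Scheinkman, 1979). Our walk is a small-step variant of the pivotal method in survey sampling (Deville and Tillé, 1998). The hyperboloid is the pseudo-Huber loss (Charbonnier et al., 1997).

## 2 Model

### 2.1 Primitives

The state space $\Theta$ is finite, with $|\Theta|\ge2$. Write $\Delta$ for the simplex of beliefs, with its relative topology, and $\Delta^\circ$ for the full-support beliefs. Let $B_\tau(p)$ be the open ball in $\Delta$ with radius $\tau$ and center $p$. Derivatives are taken along $\mathcal T=\{y\in\mathbb R^\Theta:\sum_\theta y_\theta=0\}$. Sets denoted $W$ are nonempty.

A *random posterior* is a Borel probability measure $\pi$ on $\Delta$. Its mean $p_\pi$ is the prior. Let $\mathcal R$ be the set of random posteriors and $\mathcal R^\varnothing$ the set of *trivial* ones, the point masses $\delta_p$. Let $\Delta(W)$ consist of those whose (compact) support lies in $W$.

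We write $\pi'\ge_{\rm mps}\pi$ if $\mathbb E_{\pi'}[\varphi]\ge\mathbb E_\pi[\varphi]$ for every continuous convex $\varphi$. Equivalently, there are random beliefs $q\sim\pi$ and $q'\sim\pi'$ with $\mathbb E[q'\mid q]=q$ (Strassen, 1965).

A *cost function* is a map $C:\mathcal R\to[0,\infty]$ that vanishes on $\mathcal R^\varnothing$. Its domain $\operatorname{dom}(C)$ is the set where it is finite. Costs are compared pointwise.

### 2.2 Strategies and Indirect Cost

A *two-step strategy* consists of a *first round* $\pi_1\in\mathcal R$ and finitely many (possibly zero) *continuations* $\rho_i\in\mathcal R$, with weights $a_i>0$ satisfying $\sum_i a_i\delta_{p_{\rho_i}}\le\pi_1$ as measures. With probability $a_i$ the decision-maker reaches the belief $p_{\rho_i}$ and then runs $\rho_i$. Otherwise learning stops after the first round. The strategy has
$$
\textit{outcome}\quad \pi_1+\sum_i a_i(\rho_i-\delta_{p_{\rho_i}})
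\qquad\text{and}\qquad
\textit{total cost}\quad C(\pi_1)+\sum_i a_iC(\rho_i).
$$
BZ describe the same object as a distribution $\Pi$ over second-round random posteriors whose support has finitely many nontrivial elements. Those elements are the $\rho_i$, and $a_i=\Pi(\{\rho_i\})$.

Let $\Psi(C)(\pi)$ be the infimum of the total cost over strategies whose outcome is $\ge_{\rm mps}\pi$. Since $\Psi(C)\le C$, the *indirect cost*
$$\Phi(C):=\lim_{n\to\infty}\Psi^n(C)$$
exists. Both $\Psi$ and $\Phi$ preserve order. A cost $C$ is *sequential learning-proof* (SLP) if $\Psi(C)=C$.

## 3 The Class of Indirect Costs

### 3.1 Characterizing Sequential Learning-Proofness

A cost $C$ is *Monotone* if $\pi'\ge_{\rm mps}\pi$ implies $C(\pi')\ge C(\pi)$. It is *Subadditive* if the cost of the outcome of any two-step strategy is at most the strategy's total cost.

**Theorem 1.** *For any cost function $C$,*
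$$
C\text{ is in the range of }\Phi\iff C\text{ is SLP}\iff C\text{ is Monotone and Subadditive}.
$$

*Proof.* See Appendix A.1. ∎

### 3.2 Characterizing Uniform Posterior Separability

For convex $W\subseteq\Delta$ and continuous $H:W\to\mathbb R$, define the *Jensen gap*
$$J_H(\pi):=\mathbb E_\pi[H(q)]-H(p_\pi),\qquad \pi\in\Delta(W).$$
If $H$ is convex, the *UPS cost* $C^H$ with *potential* $H$ equals $J_H$ on $\Delta(W)$, zero on $\mathcal R^\varnothing$, and $+\infty$ elsewhere.

A *divergence* is a map $D:\Delta\times\Delta\to[0,\infty]$ with $D(p\mid p)=0$. The *dilution* $\alpha\cdot\pi$ is $\alpha\pi+(1-\alpha)\delta_{p_\pi}$.

**Definition 1.** A cost $C$ is *Regular* if some divergence $D$ satisfies
$$
\lim_{\alpha\downarrow0}\frac{C(\alpha\cdot\pi)}{\alpha}=\mathbb E_\pi[D(q\mid p_\pi)]\quad\text{for all }\pi\in\operatorname{dom}(C),\tag{1}
$$
and $D$ and its first-argument gradient $\nabla_1D$ are defined and jointly continuous on the relative interior of $\{D<\infty\}$.

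**Theorem 2.** *Let $W\subseteq\Delta^\circ$ be open and convex, and let $\operatorname{dom}(C)=\Delta(W)\cup\mathcal R^\varnothing$. Then*
$$
C\text{ is SLP and Regular}\iff C=C^H\text{ for some convex }H\in\mathbf C^1(W).
$$

*Proof.* See Appendix A.2. ∎

## 4 From Direct to Indirect Costs

### 4.1 Kernels

For a quadratic form $k$ on $\mathcal T$, write $k[y]=y^\top ky$. BZ represent such a form at a belief $p$ by a symmetric matrix that annihilates $p$. Since $\mathbb R^\Theta=\mathcal T\oplus\mathbb Rp$, the two conventions are equivalent.

**Definition 2.** A form $k$ is an *upper kernel* of $C$ at $p_0$ if for each $\epsilon>0$ there is $\tau>0$ such that
$$
C(\pi)\le\int\big(\tfrac12k+\epsilon I\big)[q-p_\pi]\,d\pi(q)\quad\text{whenever }\pi\in\Delta(B_\tau(p_0)).
$$
It is a *lower kernel* of $C$ at $p_0$ if for each $\epsilon>0$ there is $\tau>0$ such that
$$
C(\pi)\ge\int_{B_\tau(p_0)}\big(\tfrac12k-\epsilon I\big)[q-p_\pi]\,d\pi(q)\quad\text{whenever }p_\pi\in B_\tau(p_0).
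$$
An upper or lower kernel *on $W$* assigns such a form to each point of $W$. The cost $C$ is *Locally Quadratic* on $W$ if one assignment $k_C$, its *kernel*, is both.

### 4.2 Bounding the Indirect Cost

Let $\operatorname{Var}(\pi)=\mathbb E_\pi\|q-p_\pi\|^2$, which is the Jensen gap of $\|\cdot\|^2$. A cost $C$ is *Strongly Positive* if $C\ge m\operatorname{Var}$ for some $m>0$. A function $H$ is *strongly convex* if $H-m\|\cdot\|^2$ is convex for some $m>0$. In that case $C^H$ is Strongly Positive.

**Theorem 3.** *Let $C$ be a cost function and $W\subseteq\Delta$.*

*(i) Suppose $W\subseteq\Delta^\circ$ is open and convex, $H\in\mathbf C^2(W)$, and $\operatorname{Hess}H$ is an upper kernel of $C$ on $W$. Then $H$ is convex and $\Phi(C)\le C^H$.*

*(ii) Suppose $C$ is Strongly Positive. Then every positive definite lower kernel of $C$ on $W$ is a lower kernel of $\Phi(C)$ on $W$.*

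*Proof.* See Appendix A.3. ∎

### 4.3 Determining the Indirect Cost

Let $\Delta_C=\{p_\pi:\pi\in\operatorname{dom}(C)\setminus\mathcal R^\varnothing\}$. Given an open cover $\mathbb O$ of $\Delta_C$, let $C|_{\mathbb O}(\pi)$ equal $C(\pi)$ if $\pi$ is trivial or supported in one member of $\mathbb O$, and $+\infty$ otherwise. The cost of learning in small steps only is
$$\Phi_{\rm IE}(C):=\sup_{\mathbb O}\Phi(C|_{\mathbb O}).$$
The cost $C$ *favors learning via incremental evidence* (FLIEs) if $C\ge\Phi_{\rm IE}(C)$.

The next statement is the part of BZ's Proposition 2 that we need.

**Proposition 1.** *Let $W\subseteq\Delta^\circ$ be open and convex, and let $H\in\mathbf C^2(W)$ be strongly convex. If $\operatorname{dom}(C)\subseteq\Delta(W)\cup\mathcal R^\varnothing$ and $C$ has kernel $\operatorname{Hess}H$ on $W$, then $\Phi_{\rm IE}(C)=C^H$.*

*Proof.* See Appendix A.4. ∎

**Theorem 4.** *Let $W\subseteq\Delta^\circ$ be open and convex, and let $H\in\mathbf C^2(W)$ be strongly convex. Let $C$ be Locally Quadratic on $W$, with $\operatorname{dom}(C)\subseteq\Delta(W)\cup\mathcal R^\varnothing$. Then*
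$$
\Phi(C)=C^H\iff C\text{ FLIEs and }k_C=\operatorname{Hess}H.
$$

*Proof.* See Appendix A.4. ∎

## 5 Extension and Discussion

**Beyond Differentiable Divergences.** Call a divergence $D$ *flat on $W$* if, for each $p_0\in W$,
$$
\frac{D(q\mid p)}{\|q-p\|}\to0\quad\text{as }(q,p)\to(p_0,p_0)\text{ with }q\ne p.
$$
This asks nothing of $D$ away from the diagonal, not even continuity. Our proof of Theorem 2 establishes the following.

**Proposition 2.** *Let $W\subseteq\Delta^\circ$ be open and convex, and let $\operatorname{dom}(C)=\Delta(W)\cup\mathcal R^\varnothing$. Suppose $C$ is Subadditive and satisfies (1) with a divergence $D$ that is flat on $W$. Then, for any $p^*\in W$, the function $H=D(\cdot\mid p^*)|_W$ is finite and convex, and $C=C^H$.*

*Proof.* See Appendix A.2. ∎

Some condition on the diagonal is needed. BZ's Minimal Likelihood Ratio cost is SLP and satisfies (1) with a kinked divergence, but it is not UPS.

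**Scope.** BZ go on to apply their characterizations to prior invariance and constant marginal cost (their Theorems 5 and 6). We do not reprove those applications.

## Appendix A

**Notation.** An inequality between costs holds *locally on $W$* if every point of $W$ is the center of a ball $B\subseteq W$ such that the inequality holds on $\Delta(B)$. For differentiable $H$, let
$$D_H(q\mid p)=H(q)-H(p)-\nabla H(p)\cdot(q-p),$$
so that $J_H(\pi)=\mathbb E_\pi[D_H(q\mid p_\pi)]$.

Let $W$ be convex. If the first round and the continuations of a strategy lie in $\Delta(W)$, then so does the outcome. Integrating a continuous $H:W\to\mathbb R$ against the outcome gives
$$
J_H(\text{outcome})=J_H(\pi_1)+\sum_ia_iJ_H(\rho_i).\tag{2}
$$

### A.1 Proof of Theorem 1

*Proof.* Since $\Psi(C)\le C$, the cost $C$ is SLP exactly when
$$
C(\pi)\le C(\pi_1)+\sum_ia_iC(\rho_i)\quad\text{for every strategy with outcome}\ge_{\rm mps}\pi.\tag{3}
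$$
Monotonicity is the case with no continuations, and Subadditivity is the case where $\pi$ is the outcome. Chaining these two cases recovers (3).

An SLP cost is its own indirect cost. Conversely, for any cost $C$ and any strategy as in (3),
$$\Psi^{n+1}(C)(\pi)\le\Psi^n(C)(\pi_1)+\sum_ia_i\Psi^n(C)(\rho_i).$$
The sum has finitely many terms, so letting $n\to\infty$ gives (3) for $\Phi(C)$. ∎

The following consequence is the source of all our lower bounds on $\Phi$.

**Lemma A.1.** *If $H$ is continuous and convex on a convex set $W$, then $C^H$ is SLP. Hence $C\ge C^H$ implies $\Phi(C)\ge C^H$.*

*Proof.* Let $\pi'\ge_{\rm mps}\pi$ with $C^H(\pi')<\infty$. If $\pi'$ is trivial, so is $\pi$. Otherwise $\pi$ is supported in the convex hull of $\operatorname{supp}\pi'$, a compact subset of $W$, and Jensen's inequality gives $J_H(\pi)\le J_H(\pi')$. So $C^H$ is Monotone.

For Subadditivity, it suffices to consider strategies of finite total cost with at least one continuation, all of them nontrivial. The continuations then lie in $\Delta(W)$. The first round has finite cost and an atom in $W$, so it also lies in $\Delta(W)$. Now apply (2).

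Finally, $C\ge C^H$ gives $\Phi(C)\ge\Phi(C^H)=C^H$. ∎

### A.2 Proofs of Proposition 2 and Theorem 2

In the next two lemmas, $W\subseteq\Delta^\circ$ is open and convex, and $C$ is a Subadditive cost with domain $\Delta(W)\cup\mathcal R^\varnothing$ that satisfies (1). Write
$$L_\rho(p):=\mathbb E_\rho[D(q\mid p)].$$
Because $W$ is open, for any $p,\bar q\in W$ we can write
$$
p=\lambda\bar q+(1-\lambda)u\quad\text{with }\lambda\in(0,1),\ u\in W.\tag{4}
$$

**Lemma A.2.** *The divergence $D$ is finite on $W\times W$. For all $\rho\in\Delta(W)$ and $p\in W$, we have $C(\rho)=L_\rho(p_\rho)$ and*
$$
L_\rho(p)\le D(p_\rho\mid p)+L_\rho(p_\rho)<\infty.\tag{5}
$$

*Proof.* Let $\alpha\in(0,1)$. A trivial first round, continued by $\rho$ with weight $\alpha$, has outcome $\alpha\cdot\rho$. The first round $\alpha\cdot\rho$, continued by $\rho$ with weight $1-\alpha$, has outcome $\rho$. Therefore
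$$C(\alpha\cdot\rho)\le\alpha C(\rho)\qquad\text{and}\qquad C(\rho)\le C(\alpha\cdot\rho)+(1-\alpha)C(\rho).$$
As $C(\rho)$ is finite, $C(\alpha\cdot\rho)=\alpha C(\rho)$. By (1), $C(\rho)=L_\rho(p_\rho)$.

Given (4), the random posterior $\pi_1=\lambda\delta_{\bar q}+(1-\lambda)\delta_u$ has mean $p$ and finite cost. Hence $D(\bar q\mid p)<\infty$.

Now take $\bar q=p_\rho$ and continue $\pi_1$ by $\rho$ with weight $\lambda$. The outcome is $\lambda\rho+(1-\lambda)\delta_u$, so Subadditivity reads
$$
\lambda L_\rho(p)+(1-\lambda)D(u\mid p)\le\lambda D(p_\rho\mid p)+(1-\lambda)D(u\mid p)+\lambda L_\rho(p_\rho).
$$
Cancelling and dividing by $\lambda$ gives (5). ∎

Inequality (5) looks one-sided. The next lemma shows that it also supplies the opposite bound.

**Lemma A.3.** *If $D$ is flat on $W$, then for each $\rho\in\Delta(W)$ the function $L_\rho$ is differentiable at $p_\rho$, with derivative zero.*

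*Proof.* Let $p=p_\rho$, and let $y\in\mathcal T$ be small enough that $p+2y\in W$. By (5),
$$L_\rho(p+y)-L_\rho(p)\le D(p\mid p+y).$$
The random posterior $\frac12\rho+\frac12\delta_{p+2y}$ has mean $p+y$. Applying (5) to it at the point $p$, and doubling, gives
$$
L_\rho(p)+D(p+2y\mid p)\le2D(p+y\mid p)+L_\rho(p+y)+D(p+2y\mid p+y).
$$
Since $D\ge0$, the two displays yield
$$
-2D(p+y\mid p)-D(p+2y\mid p+y)\ \le\ L_\rho(p+y)-L_\rho(p)\ \le\ D(p\mid p+y).
$$
By flatness, both bounds are $o(\|y\|)$. ∎

*Proof of Proposition 2.* Fix $\pi\in\Delta(W)$ with mean $\bar q$, and define on $W$
$$f(p):=\mathbb E_\pi[D(q\mid p)]-D(\bar q\mid p).$$
Given $p\in W$, choose $\lambda$ and $u$ as in (4). The random posteriors
$$\rho=\lambda\pi+(1-\lambda)\delta_u\qquad\text{and}\qquad\rho'=\lambda\delta_{\bar q}+(1-\lambda)\delta_u$$
both have mean $p$, and $\lambda f=L_\rho-L_{\rho'}$ throughout $W$. By Lemma A.3, $f$ has derivative zero at $p$.

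Since $p$ was arbitrary and $W$ is convex, $f$ is constant. With $H=D(\cdot\mid p^*)|_W$, this gives
$$C(\pi)=f(\bar q)=f(p^*)=\mathbb E_\pi[H(q)]-H(p_\pi).$$
Finally, $C\ge0$ on two-point random posteriors, so $H$ is convex, and hence continuous on the open set $W$. Thus $C=C^H$. ∎

*Proof of Theorem 2.* **($\Rightarrow$)** By Theorem 1, $C$ is Subadditive. By Lemma A.2, the open set $W\times W$ lies in $\{D<\infty\}$, so $\nabla_1D$ is continuous there. Moreover $\nabla_1D(p_0\mid p_0)=0$ for $p_0\in W$, because $p_0$ minimizes $D(\cdot\mid p_0)$. The mean value theorem gives
$$D(q\mid p)\le\|q-p\|\sup_{\xi\in[p,q]}\|\nabla_1D(\xi\mid p)\|,$$
so $D$ is flat on $W$. Proposition 2 yields $C=C^H$ with $H=D(\cdot\mid p^*)|_W\in\mathbf C^1(W)$.

**($\Leftarrow$)** The cost $C^H$ is SLP by Lemma A.1. Let $D$ equal $D_H$ on $W\times W$, zero on the diagonal, and $+\infty$ elsewhere. Then (1) holds, because $J_H(\alpha\cdot\pi)=\alpha J_H(\pi)$. The relative interior of $\{D<\infty\}$ is $W\times W$. There, $D$ and $\nabla_1D(q\mid p)=\nabla H(q)-\nabla H(p)$ are continuous. ∎

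### A.3 Proof of Theorem 3

We first record three basic facts about kernels.

**Lemma A.4.** *Let $W\subseteq\Delta$ be open and convex, and let $H$ be $\mathbf C^2$ on a neighborhood of $W$ in the affine hull of $\Delta$.*

*(a) If $H$ is convex, then $C^H$ has kernel $\operatorname{Hess}H$ on $W$.*

*(b) If $\operatorname{Hess}H$ is an upper kernel of $C$ on $W$, then for each $\epsilon>0$ we have $C\le J_H+\epsilon\operatorname{Var}$ locally on $W$. If it is a lower kernel, then $C\ge J_H-\epsilon\operatorname{Var}$ locally on $W$.*

*(c) At any $p_0\in\Delta^\circ$, each lower kernel of a cost is at most each upper kernel of that cost.*

*Proof.* Fix $p_0\in W$ and $\epsilon>0$. By Taylor's theorem, all $p,q$ in a small ball around $p_0$ satisfy
$$\big|D_H(q\mid p)-\tfrac12\operatorname{Hess}H(p_0)[q-p]\big|\le\tfrac\epsilon2\|q-p\|^2.$$
Set $p=p_\pi$ and integrate over the ball. This gives (a), where for the lower kernel we also use that $D_H\ge0$ on the rest of $W$. Combined with Definition 2 at tolerance $\epsilon/2$, it gives (b). For (c), apply Definition 2 to $\frac12\delta_{p_0+y}+\frac12\delta_{p_0-y}$ for small $y$, divide by $\|y\|^2$, and let $\epsilon\to0$. ∎

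#### A.3.1 Proof of Theorem 3(i)

**Lemma A.5.** *Let $S$ be SLP, let $W\subseteq\Delta^\circ$ be open and convex, and let $F:W\to\mathbb R$ be continuous. If $S\le J_F$ locally on $W$, then $S\le J_F$ on all of $\Delta(W)$.*

*Proof.* Call $\pi\in\Delta(W)$ *cheap* if $S(\pi)\le J_F(\pi)$. We use two observations.

- By Subadditivity and (2), a strategy with a cheap first round and cheap continuations has a cheap outcome.
- For compact $K\subseteq W$, the Lebesgue number lemma gives a $d>0$ such that every $\pi\in\Delta(K)$ whose support has diameter at most $d$ is cheap.

**Step 1: Finite support.** Let $\pi=\sum_{i=1}^nw_i\delta_{q_i}\in\Delta(W)$, with $w_i>0$ and mean $p$. Take $\eta\in(0,1)$ small enough that all the points
$$z_i:=p+\frac{q_i-p}{1-\eta}$$
lie in $W$. For a probability vector $x\in\mathbb R^n$, put $z(x)=\sum_ix_iz_i$. These beliefs form a compact set $K\subseteq W$, and $z(w)=p$.

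Fix $h>0$ and define a martingale $(X_t)$ of probability vectors, starting from $X_0=w$. The unit vectors $e_i$ are absorbing. At any other $x$, let $j$ index a smallest positive coordinate and $i$ another positive coordinate, chosen by a fixed rule. Toss a fair coin and move to
$$x\pm\min\{h,x_j\}\,(e_i-e_j).$$

Let $\mu_t$ be the law of $z(X_t)$. Each $X_t$ takes finitely many values. So $\mu_{t+1}$ is the outcome of a strategy with first round $\mu_t$ and one continuation for each value of $X_t$. These continuations are supported in $K$, with diameter at most $2h\operatorname{diam}K$, so they are cheap if $h$ is small. Since $\mu_0=\delta_p$ is cheap, every $\mu_t$ is cheap.

During a run of "$+$" moves, coordinate $j$ remains the smallest positive one until it vanishes, which takes at most $\lceil1/h\rceil$ moves. Zero coordinates stay zero. A run of length $n\lceil1/h\rceil$ therefore leads to absorption from any state, and such a run occurs almost surely. Since $\mathbb E[X_t]=w$, it follows that $\Pr(X_t=e_i)\to w_i$.

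Thus, for large $t$, the measure $\mu_t-(1-\eta)\sum_iw_i\delta_{z_i}$ is nonnegative, with mass $\eta$ and barycenter $p$. For every convex $\varphi$, Jensen's inequality then gives
$$
\mathbb E_{\mu_t}[\varphi]\ge\sum_iw_i\big[(1-\eta)\varphi(z_i)+\eta\varphi(p)\big]\ge\sum_iw_i\varphi(q_i).
$$
So $\mu_t\ge_{\rm mps}\pi$, and Monotonicity yields
$$S(\pi)\le S(\mu_t)\le J_F(\mu_t)\xrightarrow[t\to\infty]{}\sum_iw_iF(z_i)-F(p).$$
Letting $\eta\to0$ shows that $\pi$ is cheap.

**Step 2: General support.** Partition $\operatorname{supp}\pi$ into finitely many Borel cells $A$ of small diameter, and discard the null cells. The conditional laws $\rho_A=\pi(\cdot\mid A)$ are cheap by the second observation. The first round $\sum_A\pi(A)\delta_{p_{\rho_A}}$ is cheap by Step 1. Continuing it by the $\rho_A$, with weights $\pi(A)$, gives the outcome $\pi$. ∎

*Proof of Theorem 3(i).* Let $F=H+\epsilon\|\cdot\|^2$. By Lemma A.4(b), $\Phi(C)\le C\le J_F$ locally on $W$. Since $\Phi(C)$ is SLP, Lemma A.5 gives $\Phi(C)\le J_F$ on $\Delta(W)$. Letting $\epsilon\to0$, we obtain $0\le\Phi(C)\le J_H$ on $\Delta(W)$. So $H$ is convex and $\Phi(C)\le C^H$. ∎

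#### A.3.2 Proof of Theorem 3(ii)

**Lemma A.6.** *Let $C\ge m\operatorname{Var}$ with $m>0$. Suppose $p_0\in\Delta$, $\tau>0$, and a positive definite form $M$ satisfy*
$$
C(\pi)\ge\tfrac12\int_{B_\tau(p_0)}M[q-p_\pi]\,d\pi(q)\quad\text{whenever }p_\pi\in B_\tau(p_0).\tag{6}
$$
*For $r>0$, the function*
$$G(q):=r\sqrt{r^2+M[q-p_0]}$$
*is smooth and convex on $\Delta$, with $\operatorname{Hess}G(p_0)=M$. Given $\epsilon>0$, we have $C^G\le(1+\epsilon)C$ for all small $r$.*

*Proof.* Give $\mathbb R\times\mathcal T$ the inner product whose norm is $|(s,y)|=\sqrt{s^2+M[y]}$. Set $Q=(r,q-p_0)$ and $P=(r,p-p_0)$. Then $G(q)=r|Q|$ is smooth and convex. The expansion $G(q)=r^2+\frac12M[q-p_0]+O(\|q-p_0\|^4)$ gives the Hessian.

Using $|P||Q|\le\frac12(|P|^2+|Q|^2)$, we have
$$
D_G(q\mid p)=r\,\frac{|P||Q|-\langle P,Q\rangle}{|P|}\le\frac{r}{2|P|}\,M[q-p].\tag{7}
$$
Since $Q\mapsto r|Q|$ is $r$-Lipschitz, we also have
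$$
D_G(q\mid p)\le2r\sqrt{M[q-p]}.\tag{8}
$$
There are three cases. The constants implicit in $O(r)$ depend only on $M$ and $\tau$.

- If $p\notin B_{\tau/2}(p_0)$, then $|P|\ge\sqrt{M[p-p_0]}$ is bounded away from zero. By (7), $D_G(q\mid p)\le O(r)\|q-p\|^2$.
- If $p\in B_{\tau/2}(p_0)$ and $q\notin B_\tau(p_0)$, then $\|q-p\|\ge\tau/2$. By (8), $D_G(q\mid p)\le O(r)\|q-p\|^2$.
- If $p\in B_{\tau/2}(p_0)$ and $q\in B_\tau(p_0)$, then (7) and $|P|\ge r$ give $D_G(q\mid p)\le\frac12M[q-p]$.

Take $r$ so small that both $O(r)$ factors are at most $\epsilon m$. Set $p=p_\pi$ and integrate against $\pi$. The first two cases contribute at most $\epsilon m\operatorname{Var}(\pi)\le\epsilon C(\pi)$. The third contributes at most $C(\pi)$, by (6). ∎

*Proof of Theorem 3(ii).* Let $k$ be a positive definite lower kernel of $C$ at $p_0\in W$. For small $\epsilon>0$, the form $M=k-2\epsilon I$ is positive definite, and Definition 2 gives (6) for some $\tau$. By Lemma A.6, $C\ge C^{G/(1+\epsilon)}$. By Lemma A.1, $\Phi(C)\ge C^{G/(1+\epsilon)}$.

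Lemma A.4(a) now shows that $(k-2\epsilon I)/(1+\epsilon)$ is a lower kernel of $\Phi(C)$ at $p_0$. These forms tend to $k$ as $\epsilon\to0$. A limit of lower kernels at $p_0$ is again one, since the tolerance in Definition 2 absorbs the difference. ∎

### A.4 Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* The domain assumption gives $\Delta_C\subseteq W$. The upper kernel makes small two-point random posteriors feasible at every prior in $W$. Hence $\Delta_C=W$.

For any open cover $\mathbb O$ of $W$, the costs $C|_{\mathbb O}$ and $C$ agree locally on $W$. So $\operatorname{Hess}H$ is an upper kernel of $C|_{\mathbb O}$ on $W$, and Theorem 3(i) gives $\Phi(C|_{\mathbb O})\le C^H$. Therefore $\Phi_{\rm IE}(C)\le C^H$.

For small $\epsilon>0$, the function $F=H-\epsilon\|\cdot\|^2$ is convex. By Lemma A.4(b), there is a cover $\mathbb O$ of $W$ by balls $B\subseteq W$ such that $C\ge C^F$ on each $\Delta(B)$. Then $C|_{\mathbb O}\ge C^F$ everywhere, and Lemma A.1 gives $\Phi_{\rm IE}(C)\ge\Phi(C|_{\mathbb O})\ge C^F$. Let $\epsilon\to0$. ∎

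*Proof of Theorem 4.* **($\Leftarrow$)** By FLIEs and Proposition 1, $C\ge C^H$. Lemma A.1 gives $\Phi(C)\ge C^H$, and Theorem 3(i) gives the reverse inequality.

**($\Rightarrow$)** We have $C\ge\Phi(C)=C^H$. So $C$ is Strongly Positive and, by Lemma A.4(a), has $\operatorname{Hess}H$ as a lower kernel on $W$. Lemma A.4(c) gives $k_C\ge\operatorname{Hess}H$. In particular, $k_C$ is positive definite.

By Theorem 3(ii), $k_C$ is a lower kernel of $\Phi(C)=C^H$. Parts (a) and (c) of Lemma A.4 then give $k_C\le\operatorname{Hess}H$. Thus $k_C=\operatorname{Hess}H$. Proposition 1 now yields $\Phi_{\rm IE}(C)=C^H\le C$, so $C$ FLIEs. ∎
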